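# How Few Snakes Can Fill Half the Box?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A snakepit is an induced linear forest in the hypercube $Q_n$, and by Huang's theorem it occupies at most half of the vertices. We ask which component counts allow this bound to be attained or approached. For $n\ge6$, exactly six inequivalent snakepits attain it. The least possible number of components is $2^{n-3}$, and each component below this number costs a constant number of vertices. For all $k\ge2^{n-3}$, we determine the Snakepit-in-the-Box value $L(n,k)$ to within $o(2^n/\sqrt n)$. The correction to Huang's bound is an explicit function of $k/2^n$, built from the Gaussian isoperimetric profile, with exactly four zeros.

## 1 Introduction

The hypercube $Q_n$ has vertex set $\mathbb F_2^n$, with an edge of *direction* $j$ between $x$ and $x+e_j$. A *snake* is an induced path, and a *snakepit* is an induced subgraph whose components are paths, possibly single vertices. Orland et al. (2026) introduced snakepits as intermediate states in a search for long snakes. They also proposed a benchmark: find the largest edge count $L(n,k)$ of a snakepit with $k$ components. Their general upper bound, a consequence of the sensitivity theorem (Huang, 2019), is
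$$L(n,k)+k\le2^{n-1}\qquad(n\ge5).\tag{1}$$

The even vertices attain (1), using $2^{n-1}$ snakes of length zero. How few snakes can do the same, and what is lost at the other values of $k$? Write
$$\delta(n,k)=2^{n-1}-k-L(n,k)$$
for the loss. Our results are:

- **Six perfect snakepits.** For $n\ge6$, we have $\delta(n,k)=0$ exactly when $k/2^n\in\{\frac18,\frac3{16},\frac14,\frac12\}$. The extremal snakepits are the six products of Table 1 (Theorem 1).
- **A threshold at $2^{n-3}$ snakes.** For $k\le2^{n-3}$, we have $\delta(n,k)=\Theta(2^{n-3}-k)$, with absolute constants (Theorem 2).
- **Three quarters of the benchmark, to second order.** For $2^{n-3}\le k\le2^{n-1}$, we have $\delta(n,k)=(\Phi(k/2^n)+o(1))\,2^n/\sqrt n$ with an explicit function $\Phi$ (Theorem 3).

Section 3 describes the six building blocks, and Sections 4 and 5 treat the two sides of the threshold. The appendices contain the full proofs, none of which uses a computer.

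**Table 1.** The six phases. Here $P_r$ is a path on $r$ vertices. Each phase gives a snakepit in $Q_n$ with $2^{n-1}$ vertices and $\kappa2^n$ components.

| phase | function | sensitive graph | $\kappa$ |
|---|---|---|---|
| $\phi_0$ | $0$ | $P_1$ | $1/2$ |
| $\phi_1$ | $x_1x_2$ | $P_3+P_1$ | $1/4$ |
| $\phi_1'$ | $x_1$ | $P_2$ | $1/4$ |
| $\phi_2$ | $x_1x_2\vee x_2x_3$ | $P_5+P_2+P_1$ | $3/16$ |
| $\phi_3$ | $x_1x_2\vee x_2x_3\vee x_3x_4$ | $2P_7+2P_1$ | $1/8$ |
| $\phi_3'$ | $x_1x_2\vee\bar x_1x_3$ | $2P_4$ | $1/8$ |

## 2 Related Work

Orland et al. (2026) give exact values of $L(n,k)$ through dimension 7 and show that $\max_kL(n,k)/2^n$ converges to a limit in $[13/32,1/2]$. For a single snake, Taylor (2026) obtains density $17/48$. Byrnes, Harley and Spinu (2026) prove that its asymptotic density is at most $\frac12\cdot\frac{5472}{5473}$. Theorem 2 finds the exact range of component densities over which such a gap persists, though we do not improve their constant for $k=1$. We use their covering lemma and follow their plan of applying it first to values and then to edge directions. Translating a star from the complement into the snake goes back to Zémor (1997). Liu et al. (2026) study the other side of Huang's theorem, where more than half of the cube is occupied.

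The passage from induced subgraphs to Boolean functions is due to Gotsman and Linial (1992). Theorem 3 needs a form of Harper's (1966) vertex-isoperimetric inequality that tolerates a few edges across the separator. Kahn and Park (2020) studied such inequalities, and Durcik et al. (2026) settled their conjecture on bisections. We prove the form we need by a martingale argument in the tradition of Bobkov (1997) and Barthe and Maurey (2000). Our reduction to boundedly many directions combines the hypercontractive method of Friedgut (1998) with the random restrictions of Eldan et al. (2022).

## 3 Snakepits and Phases

For a snakepit $F$, let $v(F)$, $c(F)$ and $e(F)=v(F)-c(F)$ count its vertices, components and edges. Its *deficit* is $\delta(F)=2^{n-1}-v(F)$. Thus $\delta(n,k)$ is the least deficit of a snakepit with $k$ components.

**Definition 1 (Sensitive graph).** A *partial function* is a map $f:Q_n\setminus W\to\{0,1\}$. An edge is *sensitive* if $f$ is defined at both ends and takes different values there. The sensitive edges form a graph $G_f$ on $Q_n\setminus W$. We call $f$ *admissible* if $G_f$ has maximum degree at most two and no cycle of length at most eight.

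Let $A_f$ be the set where $f(x)$ equals the parity of $x$, and let $B_f$ be the rest of the domain. Then $G_f$ is the disjoint union of the subgraphs induced by $A_f$ and $B_f$. Every pair of disjoint vertex sets arises in this way.

**Definition 2 (Phase).** A *phase* is an admissible function with $W=\varnothing$. We identify phases that differ by cube automorphisms, negation of the output, or unused variables when we speak of *equivalence*.

**Example.** Regard a function $\phi$ from Table 1 as a function on $Q_n$, $n\ge5$. Translation in an unused direction exchanges $A_\phi$ and $B_\phi$. Hence $A_\phi$ induces a snakepit $F(\phi)$ of deficit zero. It is a product snakepit in the sense of Orland et al.

**Proposition 1.** *Every phase is equivalent to one of the six functions in Table 1.*

*Proof sketch.* Take a sensitive path with four edges in distinct directions, or a longest sensitive path if there is no such path. It determines the function on the subcube it spans, and it repeats in every parallel subcube. Appendix A gives the full proof. ∎

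## 4 Filling Half the Box: Few Snakes

A snakepit places no obvious restriction on its complement. When the deficit is small, however, Huang's signed adjacency matrix forces the two to have almost the same spectrum. Appendix B.1 deduces the following.

**Proposition 2.** *There is an absolute constant $K_0$ such that every snakepit $F$ in $Q_n$, $n\ge6$, has vertex set $A_f$ for an admissible $f$ satisfying*
$$|W|\le K_0\,\delta(F),\qquad e(G_f)\ge2e(F)-4|W|.$$

**Theorem 1.** *For $n\ge6$, the snakepits with $2^{n-1}$ vertices are, up to automorphisms of $Q_n$, the six snakepits $F(\phi)$ of Table 1.*

*Proof.* If $\delta(F)=0$, the function in Proposition 2 is a phase, and Proposition 1 applies. Equivalent phases give equivalent snakepits because $B_\phi$ is a translate of $A_\phi$. ∎

Some restriction on $n$ is needed, since the longest snake in $Q_4$ has eight vertices.

Every phase has at most $3/4$ of a sensitive edge per vertex. This bound survives when the function is undefined on a small set.

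**Proposition 3.** *There is an absolute constant $K_1$ such that every admissible $f$ on $Q_n$ satisfies $e(G_f)\le\frac34\,2^n+K_1|W|$.*

*Proof sketch.* Outside $O(|W|)$ vertices, every component with more than four vertices lies in a subcube carrying $\phi_2$ or $\phi_3$. It is then a $P_5$ or a $P_7$, and it can be assigned an isolated vertex of its own. Appendices B.2 and B.3 give the full proof. ∎

**Theorem 2.** *There is an absolute constant $K$ such that every snakepit in $Q_n$, $n\ge6$, satisfies $c(F)\ge2^{n-3}-K\delta(F)$. Consequently,*
$$\tfrac1K\,(2^{n-3}-k)\le\delta(n,k)\le4\,(2^{n-3}-k)\qquad(1\le k\le2^{n-3}).$$

*Proof.* Propositions 2 and 3 give $2e(F)\le\frac34\,2^n+(K_1+4)K_0\,\delta(F)$. Substitute this into $c(F)=2^{n-1}-\delta(F)-e(F)$. For the upper bound on $\delta(n,k)$, delete components from $F(\phi_3')$. ∎

**Ground states of the annealer.** Orland et al. minimize the energy $E(F)=\beta|c(F)-1|-v(F)$. Theorem 2 gives
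$$E(F)\ge\beta(2^{n-3}-1)-2^{n-1}+(1-\beta K)\,\delta(F).$$
For $0<\beta<1/K$, the minimizers in every dimension $n\ge6$ are therefore exactly the copies of $F(\phi_3)$ and $F(\phi_3')$.

## 5 Filling Half the Box: Many Snakes

Above the threshold, other component counts can be reached by mixing phases, at the cost of a wall between them. The chain $\phi_0\le\phi_1\le\phi_2\le\phi_3$ has component densities and means
$$(\kappa_0,\dots,\kappa_3)=\left(\tfrac12,\tfrac14,\tfrac3{16},\tfrac18\right),\qquad(\alpha_0,\dots,\alpha_3)=\left(0,\tfrac14,\tfrac38,\tfrac12\right).$$

Let $I(t)$ be the standard normal density evaluated at its $t$-quantile. This function is continuous and concave on $[0,1]$, and satisfies $I(0)=I(1)=0$, $I(t)=I(1-t)$ and $I''=-1/I$. For $\kappa\in[\frac18,\frac12]$, define
$$\Phi(\kappa)=\min_{\substack{0\le a<b\le3\\ \kappa_b\le\kappa\le\kappa_a}}(\alpha_b-\alpha_a)\,I\!\left(\frac{\kappa_a-\kappa}{\kappa_a-\kappa_b}\right).$$
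Then $\Phi$ is continuous and vanishes exactly at the four points $\kappa_a$.

**Theorem 3.** *As $n\to\infty$, uniformly for $2^{n-3}\le k\le2^{n-1}$,*
$$L(n,k)=2^{n-1}-k-\bigl(\Phi(k/2^n)+o(1)\bigr)\frac{2^n}{\sqrt n}.$$

*Proof sketch.* For the construction, put $\phi_b$ inside a Hamming ball and $\phi_a$ outside. On the boundary, delete the positions where they disagree. Conversely, a snakepit of deficit $O(2^n/\sqrt n)$ has almost all its edges in boundedly many directions, and almost every subcube in those directions carries a phase. Isoperimetry in the remaining directions bounds the deficit below by a concave function of the distribution of phases. Its minimum is attained by a mixture of two. Appendix C gives the full proof. ∎

**Example.** On $[\frac14,\frac12]$, concavity of $I$ gives $\Phi(\kappa)=\frac14I(2-4\kappa)$. In particular,
$$L(n,3\cdot2^{n-3})=2^{n-3}-(1+o(1))\frac{2^{n-2}}{\sqrt{2\pi n}}.$$
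The best mixture need not use consecutive phases. Just above $\kappa=\frac18$, it places a small region of $\phi_0$ in $\phi_3$.

## 6 Conclusion

Filling half the box, exactly or asymptotically, takes one snake for every eight vertices of the cube. Below that density, the loss is linear in the number of missing snakes. Above it, the loss is the cost of the cheapest wall between two phases.

Two problems remain. The first is to find the leading term of $L(n,k)$ below the threshold, where we determine the deficit only up to a constant factor. The second is to find the best constant in Theorem 2. The product of two length-13 snakes given by Orland et al. shows that $K\ge3/2$. If $3/2$ is asymptotically valid, snakes have asymptotic density at most $5/12$.

## Appendix A. Classification of Phases

### A.1 Cores

Let $f$ be admissible. The *word* of a path lists its directions, and its *span* is the smallest subcube containing it. Components of $G_f$ are induced in the cube. Hence no word contains $aba$ or $abcab$, since these would close cycles of length four and six. Every four-edge path therefore has word $abca$ or $abcd$, where different letters denote different directions.

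A component is *long* if it has at least five vertices. A *core* is a path in $G_f$ that either has word $abcd$, or has word $abca$ and is a whole component. Since $abcab$ is excluded, every five-edge path contains a core. Thus every vertex of a long component is within one sensitive edge of a core.

We write a vertex as the set of its nonzero coordinates. The components of the sensitive graphs of $\phi_2$ and $\phi_3$ are
$$\begin{aligned}\phi_2:&\quad(1,12,2,23,3),\quad(13,123),\quad(\varnothing);\\ \phi_3:&\quad(1,12,2,23,3,34,4),\quad(123,13,134,14,124,24,234),\quad(\varnothing),\quad(1234).\end{aligned}\tag{2}$$

**Lemma 1.** *Suppose $f$ is defined on the span $C$ of a core $\Gamma$. Then $\Gamma$ and its values determine $f|_C$. This function is equivalent to $\phi_2$ for the word $abca$, and to $\phi_3$ for $abcd$. No sensitive edge leaves $C$ at a vertex of $\Gamma$.*

*Proof.* We may assume that $\Gamma$ starts at $\varnothing$ and that $f(\varnothing)=0$.

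*The word $1231$.* Here $\Gamma=(\varnothing,1,12,123,23)$ meets no further sensitive edge. Hence $f(2)=f(3)=0$ and $f(13)=1$, so $f|_C=x_1(\bar x_2\vee x_3)$.

*The word $1234$.* The vertices $1$, $12$ and $123$ already have degree two. This forces
$$f(13)=f(14)=f(23)=1,\qquad f(2)=f(124)=0.$$
Consider the cube cycle $(\varnothing,3,23,234,1234,134,14,4)$. Its vertices $\varnothing,23,1234,14$ have values $0,1,0,1$, so each of the other four meets exactly one sensitive edge of the cycle. Each of $\varnothing,23,1234,14$ meets at most one, because it has a sensitive edge to $1,2,123,124$, respectively. The sensitive edges of the cycle therefore form one of its two perfect matchings. In particular, $f(3)\ne f(4)$.

Suppose $f(3)=0$. Then $f(4)=f(234)=1$. The vertex $3$ has sensitive edges to $13$ and $23$, so $f(34)=0$. Now $(\varnothing,4,34,234,1234)$ closes an 8-cycle with $\Gamma$, a contradiction.

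Hence $f(3)=f(134)=1$ and $f(4)=f(234)=0$. We must have $f(34)=1$, since otherwise $(\varnothing,3,34,134,1234)$ closes an 8-cycle. Finally, all four neighbors of $24$ in $C$ have value $0$, so $f(24)=0$. Thus, on $C$,
$$1-f(x+e_1+e_3)=x_1x_3\vee x_3x_2\vee x_2x_4,$$
and every vertex of $\Gamma$ has two sensitive edges inside $C$. ∎

### A.2 Proof of Proposition 1

Let $f$ be a phase. Choose a sensitive path $\Gamma$ with word $abcd$ if one exists. Otherwise choose a longest sensitive path, which has at most four edges and is a whole component. Let $C$ be its span.

If $\Gamma$ has four edges, Lemma 1 applies. If it has zero, one, two or three edges, every vertex of $C\setminus\Gamma$ is joined to $\Gamma$ by an insensitive edge. This determines $f|_C$ and gives $\phi_0,\phi_1',\phi_1,\phi_3'$, respectively.

In every case, no sensitive edge leaves $C$ at $\Gamma$. For each direction $j$ outside $C$, the path $\Gamma+e_j$ therefore carries the same values as $\Gamma$. It is an equally valid choice of path, so it forces the same function on $C+e_j$. By iteration, $f$ depends only on the coordinates of $C$. ∎

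## Appendix B. Few Snakes: Proofs

### B.1 Proof of Proposition 2

*Spectra.* Huang (2019) constructs a symmetric matrix $M$, with entries $\pm1$ on the edges of $Q_n$ and zero elsewhere, such that $M^2=n\,\mathrm{Id}$. Let $S$ be the vertex set of $F$, let $T$ be its complement, and put $\delta=\delta(F)$. Write
$$M=\begin{pmatrix}M_S&N^{\top}\\N&M_T\end{pmatrix},\qquad\text{so that}\qquad N^{\top}N=n\,\mathrm{Id}-M_S^2,\qquad M_TN=-NM_S.$$
Since $F$ is a union of paths, $\|M_S\|<2$, and so $N$ is injective. Its image is invariant under $M_T$, which acts there with the spectrum of $-M_S$. The orthogonal complement of the image has dimension $2\delta$. Let $\Pi$ be the projection onto this complement. As $\|M_T\|\le\sqrt n$, the degrees in the subgraph induced by $T$ satisfy
$$d_T(z)=\|M_T\mathbf 1_z\|^2\le4+n\Pi_{zz},\qquad\sum_{z\in T}\Pi_{zz}=2\delta.\tag{3}$$

We will choose $W\subseteq T$ and define $f$ by $A_f=S$ and $B_f=B=T\setminus W$.

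*Zero deficit.* Take $W=\varnothing$. Here $\|M_T\|<2$, so $d_T\le3$. Suppose $d_T(z)=3$. Then $M_T^2\mathbf 1_z$ has squared norm less than $12$, and its entry at $z$ is $3$.

There are $n-3$ directions $j$ with $z+e_j\in S$. For each, some neighbor $y\in T$ of $z$ has $y+e_j\in T$, since $z+e_j$ has degree at most two in $F$. The entry of $M_T^2\mathbf 1_z$ at $y+e_j$ is $\pm1$, and different $j$ give different vertices. The squared norm is thus at least $9+(n-3)\ge12$, a contradiction. Hence $d_T\le2$.

A cycle of length at most eight in $T$ would now be a whole component using at most four directions. Its translate in an unused direction would be a cycle in $F$. So $f$ is admissible.

*Positive deficit.* If $n<64$, take $W=T$, so that $|W|\le2^{64}\delta$. Otherwise take $W=\{z\in T:d_T(z)\ge n/8\}$. By (3), $|W|\le32\delta$. For any set of at most eight vertices of $B$, some direction translates the whole set into $S$. Thus $B$ contains neither a vertex of degree three nor a cycle of length at most eight, and $f$ is admissible.

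*Edges.* By Cauchy interlacing, the number of eigenvalues of $M_B$ with absolute value greater than $t>0$ is at least the corresponding number for $M_S$, minus $2|W|$. Integrating against $2t\,dt$ over $[0,2]$ gives $\operatorname{tr}M_B^2\ge\operatorname{tr}M_S^2-8|W|$. Hence $B$ induces at least $e(F)-4|W|$ edges. ∎

### B.2 Exceptional sets

We use the two-type case of Lemma 3 of Byrnes, Harley and Spinu (2026), with their two sets of sites equal.

**Lemma 2 (Byrnes–Harley–Spinu).** *Let $X,Y,Z\subseteq Q_n$ be disjoint, and give each $x\in X\cup Y$ a set $D(x)$ of at most $d$ directions. Suppose that*
$$z\in Z,\quad x=z+e_a\in X,\quad y=z+e_b\in Y,\quad b\notin D(x),\quad a\notin D(y)$$
*together imply $z+e_a+e_b\in Z$. Then some set of at most $4(d+1)|Z|$ vertices meets every pair in $X\times Y$ that has a common neighbor in $Z$.*

Let $f$ be admissible, and let $R(x)$ be the set of directions of the sensitive edges at $x$. Two vertices $x,y\notin W$ at distance two *conflict* if $f(x)\ne f(y)$ or $|R(x)\cup R(y)|\ge3$.

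**Lemma 3.** *There are sets $W\subseteq Z_0\subseteq Z_1\subseteq\cdots$, with $|Z_t|=O_t(|W|)$, such that:*

1. *every $G_f$-neighbor of a vertex outside $Z_{t+1}$ is outside $Z_t$;*
2. *both common neighbors of a conflicting pair outside $Z_{t+1}$ are outside $Z_t$.*

*Proof.* For any $Z\supseteq W$, Lemma 2 applies to $X=f^{-1}(0)\setminus Z$ and $Y=f^{-1}(1)\setminus Z$ with $D=R$. Call the resulting cover $H(Z)$. Let $Z_0$ consist of $W$, $H(W)$ and the $G_f$-neighbors of $H(W)$.

From now on, let $D(x)$ be the union of the sets $R$ over $x$ and its $G_f$-neighbors, so $|D(x)|\le4$. We claim that
$$x,\ x+e_j\notin Z_0\ \text{ and }\ j\notin D(x)\quad\Longrightarrow\quad R(x)\subseteq R(x+e_j).\tag{4}$$
Indeed, let $a\in R(x)$. The vertices $x+e_a$ and $x+e_j$ have different values and avoid $H(W)$, so $x+e_a+e_j\notin W$. This vertex has the value of $x+e_a$, because $j\notin R(x+e_a)$. Hence $a\in R(x+e_j)$.

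Given $Z=Z_t$, take a maximal family of disjoint pairs $(x,y)$ outside $Z$ that have a common neighbor in $Z$ and satisfy $|R(x)\cup R(y)|\ge3$. Color the directions randomly with three colors. For some coloring, at least $2/9$ of the pairs see all three colors in $R(x)\cup R(y)$. At least $1/64$ of those pairs agree with one another in the color set of $R(x)$ and in that of $R(y)$.

Let $X$ and $Y$ be the first and second members of this subfamily. Then $|R(x)\cup R(y)|\ge3$ for every $x\in X$ and $y\in Y$. By (4) and the degree bound, the hypothesis of Lemma 2 holds with $d=4$. The subfamily thus has at most $20|Z|$ pairs, and the whole family has $O(|Z|)$.

Let $Z_{t+1}$ consist of $Z$, its $G_f$-neighbors, $H(Z)$ and the vertices of the family. ∎

### B.3 Proof of Proposition 3

We call a vertex *safe* if it lies outside $Z_t$ for a sufficiently large absolute constant $t$. Precisely, "if these vertices are safe, then so are those" means that for some absolute $r$ and every $t$, if the former avoid $Z_{t+r}$, then the latter avoid $Z_t$. Each step below chains boundedly many such implications. Safe vertices always lie in the domain of $f$.

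*Step 1. Let $xy$ be a sensitive edge, with $x$ and $x+e_j$ safe. If $j\notin R(x)$, or if the component of $x$ is long, then $y+e_j$ is safe.*

The vertex $y=x+e_a$ is safe, and we may assume $j\ne a$. It suffices to show that $y$ conflicts with $x+e_j$. If $j\notin R(x)$, their values differ. Otherwise $(y,x,x+e_j)$ lies in a long component, so one of its ends has a further sensitive edge. Its direction is neither $a$ nor $j$, since no word has the form $aba$. This gives a conflict.

*Step 2. The span of a safe core is safe.*

For each direction $j$ of the core $\Gamma$, start at a $j$-edge and apply Step 1 along $\Gamma$. This shows that $\Gamma+e_j$ is safe. These translates cover the span, except for the vertices $24$ and $34$ when the word is $1234$.

The proof of Lemma 1 obtains $f(3)\ne f(4)$ without using either of these two vertices, so $34$ is safe. It then obtains $R(4)=\{1,3\}$ and $R(234)=\{2,4\}$ without using $24$. Thus $4$ and $234$ conflict, and $24$ is safe.

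Call the span of a safe core a *cell*. By Lemma 1, it carries a copy of $\phi_2$ or $\phi_3$. We read the following facts from (2):

- Each long path of a cell contains a core that spans the cell.
- Each other vertex of the cell has a cube neighbor on a long path.
- All neighbors in the cell of an isolated vertex lie on a long path, and at least one is interior to it.

*Step 3. Let $j$ be a direction outside a cell $C$. If $x+e_j$ is safe for some $x$ on a long path of $C$, then $C+e_j$ is a cell and $f(z+e_j)=f(z)$ for all $z\in C$.*

Let $\Gamma$ be a spanning core on that path. By Step 1, $\Gamma+e_j$ is safe, and by Lemma 1 it carries the same values as $\Gamma$. If it is a core, Step 2 and Lemma 1 finish the proof. This settles the word $abcd$.

For the word $abca$, suppose that $\Gamma+e_j$ is not a whole component. It then extends by a sensitive edge, whose direction is not $j$. This edge and the three before it form a safe core with four distinct directions. Apply the settled case to its span and the direction $j$. The new edge translates back to a sensitive edge extending $\Gamma$, a contradiction.

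*Step 4. No sensitive edge leaves a cell.*

Suppose $z\in C$ and $j\in R(z)$ is a direction outside $C$. Then $z+e_j$ is safe. If $z$ is on a long path of $C$, put $x=z$. Otherwise choose $x=z+e_b$ on a long path. Since $b\notin R(z)$, Step 1 applies to the edge from $z$ to $z+e_j$ and the direction $b$. In both cases $x+e_j$ is safe. Step 3 gives $f(z+e_j)=f(z)$, a contradiction.

*Step 5. Distinct cells share no long path and no isolated vertex.*

By Step 4, these are whole components of $G_f$. A long path determines its cell, which is its span. Suppose that $z$ is isolated in two distinct cells $C$ and $C'$. They have no common direction, since the neighbor of $z$ in that direction would lie on a shared long path.

Choose a neighbor $x$ of $z$ that is interior to a long path of $C$, and any neighbor $y=z+e_j$ in $C'$. The sets $R(x)$ and $R(y)$ are disjoint, with $|R(x)|=2$ and $R(y)\ne\varnothing$. So $x$ and $y$ conflict, and $x+e_j$ is safe. By Step 3, $C+e_j$ is a cell in which $y$ is isolated. By Step 4, $R(y)=\varnothing$, a contradiction.

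*Counting.* Fix $t$ large enough for Steps 1–5. Every long component with a vertex outside $Z_t$ is a long path of a cell. Group the long paths of each such cell with its isolated vertices. The groups are disjoint, and each is $P_5+P_1$ or $2P_7+2P_1$.

Each group has at most $3/4$ of an edge per vertex, as does every remaining component with at most four vertices. All other components lie in $Z_t$ and have at most $|Z_t|$ edges in total. Hence $e(G_f)\le\frac34\,2^n+|Z_t|$. ∎

## Appendix C. Many Snakes: Proofs

### C.1 Two analytic lemmas

For a partial function $f$ on $Q_m$, let $g$ be the indicator of $f^{-1}(1)$. Put $\mu=\mathbb Eg$ and $\omega=|W|/2^m$. Let $\sigma_j$ be the number of sensitive $j$-edges divided by $2^m$, and let $\sigma=\sum_j\sigma_j$. We use Fourier coefficients $\hat g(U)=\mathbb E[g(x)(-1)^{\sum_{j\in U}x_j}]$.

If $g$ changes along an edge, then the edge is sensitive or its end with $g=0$ lies in $W$. In either half of the cube along direction $j$, the density of $W$ is at most $\omega+|\widehat{\mathbf 1_W}(j)|$. Comparing the two halves gives
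$$|\hat g(j)|\le\tfrac12\bigl(\omega+|\widehat{\mathbf 1_W}(j)|\bigr)+\sigma_j\le\omega+\sigma_j.\tag{5}$$

**Lemma 4.** *For every $\eta>0$ there is $\tau>0$ such that every admissible $f$ on $Q_n$ with $\omega\le3/\sqrt n$ satisfies $\sum_{j:\,\sigma_j\le\tau}\sigma_j\le\eta$.*

*Proof. High degrees.* Leave each coordinate free with probability $p$, and fix the others uniformly at random. Use primes for the restricted function, and let $r$ be its number of coordinates. The sum $\sum_j\widehat{g'}(j)^2$ is at most one, hence at most its own square root. By (5), it is at most $\sqrt r\,\omega'+\sigma'$. Taking expectations and using $\sigma\le1$ gives
$$\sum_U|U|\,p(1-p)^{|U|-1}\hat g(U)^2\le\sqrt{pn}\,\omega+p\sigma\le4\sqrt p.$$
Divide by $p$ and integrate over $0<p<1/d$. Since $1-(1-1/d)^{|U|}\ge\frac12$ when $|U|>d$, we obtain $\sum_{|U|>d}\hat g(U)^2\le16/\sqrt d$.

*Low degrees.* Set $h_j(x)=g(x)-g(x+e_j)$ if the $j$-edge at $x$ is sensitive, and $h_j(x)=0$ otherwise. Then $\mathbb E[h_jg]=\sigma_j$, and $\hat h_j(U)=0$ unless $j\in U$. Let $h$ be the sum of the $h_j$ with $\sigma_j\le\tau$, so $|h|\le2$.

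Hypercontractivity gives $\sum_{|U|\le d}\hat u(U)^2\le3^d\|u\|_{4/3}^2$ for every real function $u$ on the cube (O'Donnell, 2014, Chapter 9). Together with Cauchy–Schwarz, this yields
$$\sum_{|U|\le d}\hat h(U)^2\le d\,3^d\sum_{j:\,\sigma_j\le\tau}(2\sigma_j)^{3/2}\le d\,3^{d+1}\sqrt\tau.$$
Splitting the Fourier expansion at degree $d$, we conclude that
$$\sum_{j:\,\sigma_j\le\tau}\sigma_j=\mathbb E[hg]\le\bigl(d\,3^{d+1}\sqrt\tau\bigr)^{1/2}+8d^{-1/4}.$$
Choose $d$ large and then $\tau$ small. ∎

**Lemma 5.** *For every $\eta>0$ there is $K_\eta\ge1$ such that every partial function on $Q_m$, $m\ge1$, satisfies*
$$I(\mu)\le\eta+(1+\eta)\frac{\omega\sqrt m}2+K_\eta\bigl(\sigma+\sqrt\omega\,(1+\log m)\bigr).$$

*Proof. Smoothing.* For $\varepsilon>0$, put
$$\psi(s)=\int_0^1\frac{\min(s,t)-st}{I(t)+\varepsilon}\,dt.$$
Then $\psi(0)=\psi(1)=0$ and $\psi''=-1/(I+\varepsilon)$. As $\varepsilon\downarrow0$, these functions increase to $I$, uniformly by Dini's theorem. Fix $\varepsilon$ with $\psi\ge I-\eta$. Implicit constants below depend only on $\eta$.

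*One coordinate.* Consider any partial function on $Q_r$, and put $b_j=|\hat g(j)|$. We have $\sum_jb_j=\mathbb E[g\Sigma]$, where $\Sigma$ is a sum of $r$ independent uniform signs. By the central limit theorem, $\Sigma/\sqrt r$ can be coupled to a standard Gaussian $\gamma$ with $L^1$ error tending to zero. Among events of probability $\mu$, an upper tail maximizes the integral of $\gamma$, so $\mathbb E[g\gamma]\le I(\mu)$. Thus, for all $r$,
$$\sum_jb_j\le\sqrt r\,(I(\mu)+\varepsilon)+O(1).$$
Multiply the first inequality of (5) by $b_j$ and sum. Parseval gives $\sum_jb_j|\widehat{\mathbf 1_W}(j)|\le\sqrt\omega$, so
$$\sum_jb_j^2\le\tfrac12\,\omega\sqrt r\,(I(\mu)+\varepsilon)+O(\sqrt\omega+\sigma).$$

Let $\Delta_j=\psi(\mu)-\frac12\bigl(\psi(\mu+b_j)+\psi(\mu-b_j)\bigr)$. By Taylor's theorem and uniform continuity, there is $\theta=\theta(\eta)>0$ such that
$$\Delta_j\le\frac{(1+\eta)\,b_j^2}{2(I(\mu)+\varepsilon)}\qquad\text{whenever }b_j\le\theta.$$
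At most $\theta^{-2}$ indices have $b_j>\theta$. For each of them, $\Delta_j\le b_j^2/(2\varepsilon)\le(\omega+\sigma_j)/\varepsilon$. Therefore
$$\frac1r\sum_j\Delta_j\le\frac{(1+\eta)\,\omega}{4\sqrt r}+O\!\left(\frac{\sqrt\omega+\sigma}r\right).\tag{6}$$

*All coordinates.* Now fix the coordinates of $Q_m$ one at a time, in random order and with random values. The conditional mean of $g$ ends at $0$ or $1$, where $\psi$ vanishes. So $\psi(\mu)$ is the sum over $r=1,\dots,m$ of the expected left side of (6), evaluated on the current $r$-dimensional subcube.

On that subcube, $\mathbb E\omega'=\omega$, $\mathbb E\sqrt{\omega'}\le\sqrt\omega$ and $\mathbb E\sigma'=r\sigma/m$. The lemma follows from $\sum_{r\le m}r^{-1/2}\le2\sqrt m$ and $\sum_{r\le m}r^{-1}\le1+\log m$. ∎

### C.2 Theorem 3: lower bound on the deficit

*Distances between phases.* Phases with component densities $\kappa_a$ and $\kappa_b$ disagree on at least a fraction $|\alpha_a-\alpha_b|$ of the cube. If neither is equivalent to $\phi_1'$, this follows by comparing their means, which lie in $\{\alpha_a,1-\alpha_a\}$ and $\{\alpha_b,1-\alpha_b\}$. Means also settle the comparison of $\phi_1'$ with $\phi_0$ and $\phi_2$.

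For the remaining case, both $\phi_3$ and $\phi_3'$ have $\sigma_j\le\frac14$ in every direction. They disagree with $x_j$, and with $\bar x_j$, at one end of each insensitive $j$-edge. The disagreement is thus at least $\frac12-\sigma_j\ge\frac14=\alpha_3-\alpha_1$.

*Passing to a function.* Let $F$ have vertex set $S$, deficit $\delta$ and $\kappa2^n$ components, where $\kappa\in[\frac18,\frac12]$. Since $\Phi\le1$, we may assume $\delta\le2^n/\sqrt n$. As in Orland et al., choose a least-used direction $i$, so that $|S\cap(S+e_i)|\le2^n/n$. Define $f$ by $A_f=S$ and $B_f=(S+e_i)\setminus S$. It is admissible, with
$$\omega\le\frac{2\delta}{2^n}+\frac1n\le\frac3{\sqrt n},\qquad\sigma=1-2\kappa+o(1).$$

*Isoperimetry.* Fix $\eta>0$. By Lemma 4 and $\sigma\le1$, there is a set $J$ of $O_\eta(1)$ directions with $\sum_{j\notin J}\sigma_j\le\eta/K_\eta$. For $u\in\{0,1\}^J$, let $\mu_u$ be the mean of $g$ when the coordinates in $J$ are fixed to $u$. Apply Lemma 5 to each of these restrictions and average:
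$$\mathbb E_uI(\mu_u)\le2\eta+(1+\eta)\frac{\delta\sqrt n}{2^n}+o(1).\tag{7}$$

*Mixtures.* Now fix the coordinates outside $J$ instead. All but a fraction $2^{|J|}\omega=o(1)$ of the resulting subcubes avoid $W$, and hence carry phases. Let $p_\phi$ be the proportion of these that carry the function $\phi$ on $\{0,1\}^J$. Then
$$\mu_u=\sum_\phi p_\phi\,\phi(u)+o(1).$$
By Proposition 1 and Table 1, each phase has $\sigma(\phi)=1-2\kappa(\phi)$. Counting sensitive edges in the directions of $J$ shows that $\kappa'=\sum_\phi p_\phi\kappa(\phi)$ satisfies $|\kappa'-\kappa|\le\eta+o(1)$.

The map $p\mapsto\mathbb E_uI\bigl(\sum_\phi p_\phi\phi(u)\bigr)$ is concave. On the polytope of distributions with the given $\kappa'$, it has a minimum at a vertex. Such a vertex is supported on one phase, or on two phases with different component densities.

In the first case $\Phi(\kappa')=0$. In the second, let the weights be $t$ and $1-t$. The value is then $I(t)$ times the fraction on which the two phases disagree, which is at least $\Phi(\kappa')$ by the distance bound. In both cases, (7) gives
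$$\Phi(\kappa')\le2\eta+(1+\eta)\frac{\delta\sqrt n}{2^n}+o(1).$$
For fixed $\eta$, all errors are uniform in $F$. Let $n\to\infty$ and then $\eta\to0$. Uniform continuity of $\Phi$ yields $\delta\ge(\Phi(\kappa)-o(1))\,2^n/\sqrt n$.

### C.3 Theorem 3: construction

Let $\kappa=k/2^n$, and let $a<b$ attain the minimum defining $\Phi(\kappa)$. Put $m=n-5$ and $q=\lfloor\log_2m\rfloor$.

*Slowly growing balls.* Group the vertices of $Q_m$ into classes by Hamming weight and by *prefix*, meaning the first $q$ coordinates. Order the classes by increasing weight, and within each weight by decreasing lexicographic order of prefix. Let $Y$ be the union of an initial segment. Put $t=|Y|/2^m$, and let $\partial Y$ be the set of vertices outside $Y$ with a neighbor in $Y$.

At the current weight $h$, the prefixes already included form an up-set. Hence a vertex of $\partial Y$ has weight $h+1$ if its prefix is included, and weight $h$ otherwise. For each prefix, $\partial Y$ thus lies in a single level of $Q_{m-q}$, at height $h+O(q)$. Since $q=o(\sqrt m)$, the local and ordinary central limit theorems give, uniformly in $Y$,
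$$|\partial Y|\le(2I(t)+o(1))\,\frac{2^m}{\sqrt m}.$$

*The wall.* On $Q_4\times Q_m$, set $f(u,y)=\phi_b(u)$ for $y\in Y$ and $f(u,y)=\phi_a(u)$ for $y\notin Y$. Then make $f$ undefined wherever $y\in\partial Y$ and $\phi_a(u)\ne\phi_b(u)$.

No edge in a direction of $Q_m$ is sensitive. So $G_f$ is a linear forest whose components have at most seven vertices. The set $(A_f\times\{0\})\cup(B_f\times\{1\})$ induces a snakepit $F_Y\cong G_f$ in $Q_n$. Since $\phi_a\le\phi_b$,
$$\delta(F_Y)=16(\alpha_b-\alpha_a)|\partial Y|\le\bigl((\alpha_b-\alpha_a)I(t)+o(1)\bigr)\frac{2^n}{\sqrt n},$$
$$c(F_Y)=\bigl((1-t)\kappa_a+t\kappa_b+o(1)\bigr)2^n.$$

*The exact component count.* As $Y$ grows from $\varnothing$ to $Q_m$, the count $c(F_Y)$ passes from $\kappa_a2^n\ge k$ to $\kappa_b2^n\le k$. Adding one class changes $f$ only over $q+1$ prefixes, so it changes the count by $O(q2^{m-q})=o(2^n/\sqrt n)$.

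Take the last $Y$ with $c(F_Y)\ge k$. Then $c(F_Y)-k=o(2^n/\sqrt n)$, and hence
$$t=\frac{\kappa_a-\kappa}{\kappa_a-\kappa_b}+o(1).$$
Delete $c(F_Y)-k$ whole components, at a cost of at most seven vertices each. The result has exactly $k$ components and deficit at most $(\Phi(\kappa)+o(1))\,2^n/\sqrt n$. This completes the proof of Theorem 3. ∎
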